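# Multi-LRU-One under Dense Coverage: Replicas Form a Hard-Disc Gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how the spatial multi-LRU caching policies behave when every user is covered by many stations. We consider Independent Reference Model (IRM) traffic and disc coverage on a torus, with Poisson or lattice stations. The mean coverage number tends to infinity, the memory within a user's reach tends to a fraction $\beta\in(0,1)$ of the catalogue, and popularity has a limiting profile, such as Zipf with exponent $\gamma<1$. For multi-LRU-One, with insertions and updates at the closest station, we prove that the steady-state replicas of an object converge to a hard-disc gas, with activity proportional to its popularity. The hit probability converges to $1-\beta/\zeta$, where $\zeta$ solves one scalar equation involving the density of this gas. The proof uses no Che-type approximation, and the cache size may stay bounded or grow at any rate. It follows that the Cache Independence Approximation is not asymptotically exact. For Zipf popularity and small $\beta$, it is too low when $\gamma<\gamma_0\approx0.26$ and too high when $\gamma>\gamma_0$. In the same dense regime, the hit probability of multi-LRU-All tends to zero.

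**Index Terms:** Wireless, Cache, multi-LRU, Hit Probability, IRM, Hard-disc model, Time reversal.

## I. Introduction

When wireless stations are equipped with memory and their cells overlap, a user can search several caches for the same object. The spatial multi-LRU policies of Giovanidis and Avranas [1] exploit this without any popularity information. An object is inserted only if all covering caches lack it. It then enters either the closest cache (multi-LRU-One) or every covering cache (multi-LRU-All).

This rule couples the inventories of the whole network. To obtain a formula for multi-LRU-One, the analysis in [1] treats them as independent. This is the Cache Independence Approximation (CIA). The policy itself creates repulsion, however, because one replica prevents insertions of the same object throughout its coverage cell. The more stations a cell contains, the more caches are affected.

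We therefore ask: *which point process do the replicas of an object form when multi-coverage is large, and what hit probability results?* The answer is the classical equilibrium gas of non-overlapping discs. The limit is an equilibrium law even though the network of LRU lists is in general not reversible.

### A. Related research

*Single Cache:* The characteristic-time approximation is due to Fagin [2] and Che et al. [3], and is justified for a large LRU cache in [2], [4]. A FIFO cache has a product-form stationary law [5], and a simple approximation of its hit probability is given by Dan and Towsley [6].

*Multiple Caches:* The closest work after [1] is by Leonardi and Neglia [7]. They analyse interacting caches by assuming characteristic times and exponential sojourn times. For FIFO, they show that the second assumption is harmless when the resulting chain is reversible. Their LRU-One acts on the reference cache whichever station serves the request, so its caches decouple, unlike those studied here. The optimality results of Neglia et al. [8] rest on the same two approximations. We know of no earlier limit theorem for the interacting policy of [1].

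*Point Processes:* Repulsion between replicas has been introduced by design, through Matérn thinning by Malak et al. [9] and through Gibbs sampling by Chattopadhyay et al. [10]. Here a Gibbs law arises from the request process alone.

*Methods:* We use the product form of loss networks [11], relative entropy in the manner of Holley [12], forward and backward martingales in the manner of Lyons and Zheng [13], and comparison of generators as in Stein's method [14]. Le Boudec [15] proved that reversibility forces the steady state of a fluid limit onto its fixed points. Lemmas 3 and 4 play this role for our irreversible chain.

### B. Contributions

The results concern IRM traffic in the dense regime (A1)–(A3) of Sec. III.

- *Main contribution:* We find the limiting law of the replicas and the limiting hit probability of multi-LRU-One, with updates at the closest station (Theorem 1). The result covers every stationary law of the true system and every growth rate of the cache size.
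- The hit probability of multi-LRU-All tends to zero (Theorem 2). This proves, in the dense regime, the ranking of the two policies observed in [1].
- For Zipf popularity and small $\beta$, we find the sign of the error of CIA for all exponents in $[0,1)$ but one (Corollary 1).
- We place multi-LRU-One between the FIFO formulas for one fifth of the reachable memory and for all of it (Corollary 2).

*Important conclusions:* In this limit, Poisson and lattice networks perform identically. The miss probability of an object decays only inversely with its popularity, whereas CIA predicts exponential decay.

## II. Cache Management

Station $x_i$ keeps an ordered list $\Xi_i$ of at most $K$ distinct objects. An *update* moves a stored object to position 1. An *insertion* puts a new object at position 1, shifts the others back, and evicts the object that was at position $K$. A request is a *hit* if some covering station holds the object, and a *miss* otherwise.

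- **multi-LRU-One:** Only the station closest to the user acts. It performs an update if it holds the object, and an insertion if the request is a miss. If the object is found only at other covering stations, nothing changes.
- **multi-LRU-All:** On a hit, every covering station that holds the object performs an update. On a miss, every covering station performs an insertion.

These are the versions analysed in [1, Sec. IV-B and Appendix]. The variation of multi-LRU-One in which a more distant serving station performs the update is not treated here.

## III. Network Model

*Wireless multi-coverage:* Each station covers a disc of radius $R$, and the unit of length is chosen so that $\pi R^2=1$. The network lies on a square torus of fixed side $L\ge4R$ and area $A=L^2$. We write $B(y)$ for the closed disc of radius $R$ around $y$. The distinct stations $x_1,\dots,x_N$ have Voronoi cells $V_i$ of area $v_i$. Their intensity $m$ is also the mean coverage number.

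*Traffic:* The catalogue has $F$ objects, with popularities $a_j>0$ summing to one. Put $w_j=Fa_j$. Requests for different objects form independent homogeneous space-time Poisson processes. We choose the unit of time so that object $j$ has intensity $w_j$.

*Dense regime:* We let $m\to\infty$. The stations, $K\ge1$, $F$ and the popularities depend on $m$, subject to three assumptions.

**(A1)** The measure $m^{-1}\sum_i\delta_{x_i}$ converges weakly to area, and few cells are very small:
$$\lim_{u\downarrow0}\limsup_{m}\ m^{-1}\#\{i:mv_i<u\}=0 .$$

**(A2)** $mK/F\to\beta\in(0,1)$.

**(A3)** The measure $F^{-1}\sum_j\delta_{w_j}$ converges weakly to the law of a random variable $W>0$, and $F^{-1}\sum_jw_j\log(1+w_j)$ stays bounded.

Square lattices satisfy (A1). For Poisson stations the results hold in probability over the station positions (Appendix B). By (A3) the $w_j$ are uniformly integrable, so $\mathbb EW=1$. Zipf popularity with $\gamma\in[0,1)$ satisfies (A3), since $w_j\le(F/j)^\gamma$. In that case $W=(1-\gamma)U^{-\gamma}$, with $U$ uniform on $(0,1)$.

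*Performance:* The state $s=(\Xi_i)_i$ is a finite Markov chain. Let $\eta_j$ be the set of stations that hold $j$. A user at $y$ misses with probability
$$M(y)=\sum_ja_j\mathbf 1\{\eta_j\cap B(y)=\emptyset\}.$$
Under a stationary law, $P_{hit}=1-A^{-1}\,\mathbb E\int M(y)\,dy$. We do not assume irreducibility. Since the results hold for all stationary laws, they also give the long-run hit ratio from any initial inventories.

## IV. Multi-LRU under Dense Coverage

### A. The hard-disc gas and the main result

For a positive continuous function $z$ on the torus, let $G_z$ be the law of a Poisson process $\eta$ of intensity $z(y)\,dy$, conditioned on all its mutual distances exceeding $R$. This is the gas of hard discs of diameter $R$ with *activity* $z$ [16]. For constant $z$, define its density and void probability by
$$n(z)=A^{-1}\,\mathbb E|\eta|,\qquad p(z)=\mathbb P(\eta\cap B(y)=\emptyset).$$
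The following classical facts are proved in Appendix A.

**Lemma 1.** *Let $\kappa=3\sqrt3/(4\pi)$. For $z>0$,*
$$n(z)=zp(z),\qquad \frac z{1+z}<n(z)\le\frac{5z}{5+z},\qquad n'(z)\ge\frac1{(1+z)^2}.\tag{1}$$
*As $z\to0$,*
$$1-p(z)=z-(1+\kappa/2)z^2+O(z^3).\tag{2}$$

By (1), there is exactly one $\zeta>0$ with
$$\mathbb E\,n(\zeta W)=\beta.\tag{3}$$

**Theorem 1.** *Assume (A1)–(A3). For each $m$, let $\mu$ be any stationary law of multi-LRU-One. As $m\to\infty$:*

*(i) $\sup_y|M(y)-\beta/\zeta|\to0$ in probability. In particular,*
$$P_{hit}\ \longrightarrow\ H(\beta):=1-\frac\beta\zeta=1-\mathbb E\big[W\,p(\zeta W)\big].\tag{4}$$

*(ii) If $j=j(m)$ satisfies $w_j\to w\in(0,\infty)$, then $\eta_j$ converges in law to $G_{\zeta w}$.*

Misses drive the evictions, so the lifetime of a replica is governed by the field $M$. The main difficulty is that $M$ could oscillate in time, or vary in space, even in steady state. After some preliminary bounds, we exclude oscillation by time reversal. Each object then decouples from the others, and a monotonicity argument excludes spatial variation.

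Below, $m$ is large and $C$ denotes constants that do not depend on $m$. Expectations over states refer to the stationary chain $(s_t)$.

### B. Preliminary bounds

Let $\delta=\max_i\sup_{y\in V_i}|y-x_i|$. By (A1), $\delta\to0$, and every disc of radius $r\le2R$ contains $m(\pi r^2+o(1))$ stations, uniformly over such discs.

Object $j$ is inserted at station $i$ at rate
$$b_{ij}(s)=w_j\,\big|\{y\in V_i:\eta_j\cap B(y)=\emptyset\}\big|,$$
so the total insertion rate at $i$ is $\Lambda_i=F\int_{V_i}M$. Let $b^+_{ij}$, $b^0_{ij}$ and $b^-_{ij}$ denote $w_jv_i\mathbf 1\{\operatorname{dist}(x_i,\eta_j)>r\}$ for $r=R-\delta$, $R$ and $R+\delta$, respectively. Both $b_{ij}$ and $b_{ij}^0$ lie between $b^-_{ij}$ and $b^+_{ij}$.

**Lemma 2.** *There are constants $c>0$ and $n_*$, and a sequence $\varepsilon=\varepsilon_m\to0$, with the following properties.*

*(a) In every state $M\ge c$. Any $K$ objects have total popularity at most $\varepsilon$.*

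*(b) $\displaystyle\lim_{r\downarrow0}\limsup_m\ \sup_s\sup_{|y-y'|\le r}|M(y)-M(y')|=0$.*

*(c) The law $\mu$ is carried by the set $S$ of states in which all caches are full and any two replicas of an object are more than $R-\delta$ apart. On $S$, for every $j$,*
$$|\eta_j|\le n_*,\qquad\sum_{x_i\in\eta_j}v_i\le\varepsilon,\qquad\sum_i(b^+_{ij}-b^-_{ij})\le\varepsilon w_j .$$

*(d) $\mu(j\in\Xi_i)\le w_jK/(cF)$.*

*Proof.* (a) The stations in $B(y)$ have $(\beta+o(1))F$ slots, so at least $(1-\beta)F/2$ objects are absent from them. Choose $w_0>0$ with $\mathbb P(W\le w_0)<(1-\beta)/4$. At least $(1-\beta)F/4$ absent objects have $w_j>w_0$, so $c=w_0(1-\beta)/4$ works. The second claim follows from $K/F\to0$ and uniform integrability.

(b) The difference is at most the total popularity of the objects stored in $B(y)\triangle B(y')$. There are at most $(Cr+o(1))F$ of these, and uniform integrability applies again.

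(c) The chain cannot leave $S$, because $b\le b^+$. It can reach $S$ from any state by making $K$ insertions at each station, which is possible because $\Lambda_i\ge cFv_i>0$. Hence $\mu(S)=1$.

Let $n_*$ be the largest size of an $R/2$-separated subset of the torus. Then $|\eta_j|\le n_*$, and the first sum is at most $n_*\pi\delta^2$. A cell with $b^+_{ij}\ne b^-_{ij}$ lies in the annulus of radii $R\pm2\delta$ around a replica of $j$. So the second sum is at most $8\pi R\delta n_*w_j$.

(d) Consider the quantity equal to $K+1-k$ when $j$ is at position $k$ of $\Xi_i$, and to $0$ when $j$ is absent. It increases at rate at most $w_jv_i$, each time by at most $K$. While $j$ is present, it decreases by one at rate at least $cFv_i$. Its mean drift is zero, which gives the bound. ∎

### C. The network in reversed time

Let $q(s,s')$ be the transition rates. Given $s'$, at most one state $s\in S$ leads to $s'$ by evicting $j$ from station $i$. It is obtained by deleting the first entry of $\Xi_i$ and appending $j$. For $\mu(s')>0$ put
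$$b^*_{ij}(s')=\mu(s)q(s,s')/\mu(s'),$$
and put $b^*_{ij}(s')=0$ if there is no such $s$. This is the rate at which $j$ enters station $i$ when the stationary chain is run backwards. Although $\mu$ is unknown, these rates can be identified up to a small error.

**Lemma 3.** $\ \mathbb E\sum_{i,j}|b^*_{ij}-b_{ij}|=o(F)$.

*Proof.* We compare $\mu$ with the FIFO-type weights $\pi(s)=\prod_jw_j^{|\eta_j|}$. Let $f=\mu/\pi$. Stationarity gives
$$\sum_{s,s'}\mu(s)q(s,s')\log\frac{f(s)}{f(s')}=0,\tag{5}$$
where the sum is over distinct states in the support of $\mu$. We split it by type of transition.

*Insertions.* Suppose that $s\to s'$ inserts $l$ and evicts $j$ at station $i$. Then $q(s,s')\le w_lv_i$ and $\pi(s')/\pi(s)=w_l/w_j$. Also $b^+_{ij}(s')=w_jv_i$, because $s\in S$. Hence
$$\frac{f(s)}{f(s')}=\frac{\mu(s)\,w_lv_i}{\mu(s')\,w_jv_i}\ge\frac{b^*_{ij}(s')}{b^+_{ij}(s')}.$$
So insertions contribute at least $\mathbb E\sum_{i,j}b^*_{ij}\log(b^*_{ij}/b^+_{ij})$ to (5).

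*Updates.* Suppose that $s\to s'$ moves $l$ to the front of $\Xi_i$. Then $q(s,s')=w_lv_i$ and $\pi(s')=\pi(s)$. Since $\log u\le u$,
$$\mu(s)\,w_lv_i\log\frac{\mu(s')}{\mu(s)}\le\mu(s)\,w_lv_i\log(1+w_l)+\mu(s')\,v_i\frac{w_l}{1+w_l}.$$
Each $s'$ has $K-1$ predecessors by an update at $i$. By Lemma 2(c) and (A3), the right-hand sides sum to at most
$$\varepsilon\sum_lw_l\log(1+w_l)+KA=o(F).$$
So updates contribute at least $-o(F)$ to (5).

It follows that $\mathbb E\sum b^*\log(b^*/b^+)\le o(F)$. Each insertion causes one eviction, so Lemma 2(c) gives
$$AF\ge\mathbb E\sum b^+\ge\mathbb E\sum b^*=\mathbb E\sum b\ge\mathbb E\sum b^+-\varepsilon F .$$
The inequality $(\sqrt u-\sqrt{u'})^2\le u\log(u/u')-u+u'$ now yields $\mathbb E\sum(\sqrt{b^*}-\sqrt{b^+})^2=o(F)$. By Cauchy–Schwarz, $\mathbb E\sum|b^*-b^+|=o(F)$. Finally, $\sum|b^+-b|\le\varepsilon F$. ∎

A typical cache makes of order $K$ insertions per unit time. The next lemma shows that the miss field nevertheless stays fixed on this time scale.

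**Lemma 4.** *For each fixed $t$, $\ \mathbb E\sup_y|M_t(y)-M_0(y)|\to0$.*

*Proof.* By Lemma 2(b), it is enough to treat a fixed $y$. By uniform integrability, we may replace $M$ by the field $\bar M$ defined with weights $\min(w_j,\bar w)/F$ in place of $a_j$, for a fixed $\bar w$. Put
$$g_{ij}(s)=F^{-1}\min(w_j,\bar w)\,\mathbf 1\{x_i\in B(y),\ \eta_j\cap B(y)=\emptyset\}.$$
A transition $s\to s'$ that inserts $l$ and evicts $j$ at station $i$ changes $\bar M(y)$ by $g_{ij}(s')-g_{il}(s)$. Updates do not change it. Thus $\bar M_t(y)-\bar M_0(y)=J^*-J$, where $J^*$ sums the first terms over $[0,t]$ and $J$ sums the second terms.

The terms of $J$ are evaluated just before the jumps. Hence
$$J-\int_0^t\sum_{i,j}g_{ij}b_{ij}(s_u)\,du$$
is the terminal value of a martingale. Its second moment is $t\,\mathbb E\sum g^2b\le\bar w^2At/F$.

The terms of $J^*$ are evaluated just before the jumps of the *reversed* chain. So the same bound holds for $J^*$, with $b^*$ in place of $b$. Subtracting,
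$$\mathbb E|\bar M_t(y)-\bar M_0(y)|\le2\bar w\sqrt{At/F}+\frac{t\bar w}F\,\mathbb E\sum_{i,j}|b^*_{ij}-b_{ij}|.$$
This tends to zero by Lemma 3. ∎

### D. Decoupling one object

Given the initial state $s_0$, set
$$r_i=Fv_iM_0(x_i),\qquad T_i=\frac K{r_i},\qquad z_{ij}=w_jv_iT_i=\frac{w_jK}{FM_0(x_i)}.$$
Let $\Gamma_j^{s_0}$ be the law on sets $\eta$ of stations, with all mutual distances above $R$, that gives $\eta$ a probability proportional to $\prod_{x_i\in\eta}z_{ij}$.

Let $\tau$ be an independent exponential time of rate $\theta$. Write $d_j(s_0)$ for the total variation distance between $\Gamma_j^{s_0}$ and the conditional law of $\eta_j(s_\tau)$ given $s_0$.

**Lemma 5.** *For each fixed $\bar w$,*
$$\lim_{\theta\downarrow0}\limsup_m\max_{j:\,w_j\le\bar w}\mathbb E\,d_j=0 .$$

*Proof.* Constants may now depend on $\bar w$. Condition on $s_0$. Let $\sigma(s)$ be the set of pairs $(i,k)$ such that $j$ is at position $k$ of $\Xi_i$.

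*Step 1: a loss system.* We define an auxiliary chain on such sets, with generator $\mathcal L^\circ$. Arrivals occur at station $i$ at rate $w_jv_i$. An arrival is accepted, at position 1, if there is no replica in $B(x_i)$. A replica at $i$ moves back one position at rate $r_i$, and disappears when it leaves position $K$. Its lifetime $Y_i$ has mean $T_i$, and $\mathbb EY_i^2\le2T_i^2$.

The weights $\prod_{(i,k)\in\sigma}(w_jv_i/r_i)$, on configurations with all distances above $R$, are stationary. Indeed, the flow out of $\sigma$ by a move of $(i,k)$ equals the flow into $\sigma$ by the move or arrival that creates $(i,k)$. The flow out by an arrival at $i$ equals the flow in by a departure from $i$. Summing over positions, the stationary law of the replica set is $\Gamma_j^{s_0}$.

*Step 2: the loss system forgets its initial state.* Run one copy from $\sigma(s_0)$ and one from the stationary law, with the same arrivals and the same lifetimes attached to them. They agree from the first time at which both are empty. Put
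$$\chi_m(h)=m^{-1}\sum_i\min\{1,(hmv_i)^{-1}\}.$$
By (A1), $\lim_{h\to\infty}\limsup_m\chi_m(h)=0$. Note that $T_i\le C/(mv_i)$ and $z_{ij}\le C/m$.

At a time $t\in\{h,2h,\dots,\nu h\}$, both copies are empty unless one of three events occurs.

1. An initial replica lives beyond time $h$. In either copy, station $i$ is initially occupied with probability at most $C/m$. For the first copy this is Lemma 2(d), after averaging over $s_0$. For the second, the probability is at most $z_{ij}$. By Markov's inequality, the event has averaged probability at most $C\chi_m(h)$.

2. Some arrival before $t-h$ has a lifetime extending beyond $t$. Since $(Y-h)^+\le\min(Y,Y^2/4h)$, this has probability at most
$$\sum_iw_jv_i\,\mathbb E(Y_i-h)^+\le\sum_iz_{ij}\min(1,T_i/h)\le C\chi_m(h).$$

3. Some arrival in $(t-h,t]$ has a lifetime extending beyond $t$. Given $s_0$, these $\nu$ events are independent. Each has probability at most $1-\exp(-\sum_iz_{ij})\le1-e^{-C}$.

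The copies therefore differ at time $\tau$ with averaged probability at most
$$C(\nu+1)\chi_m(h)+(1-e^{-C})^\nu+\theta\nu h.\tag{6}$$
The upper limit in $m$ is made arbitrarily small by choosing first $\nu$, then $h$, then $\theta$.

*Step 3: sensitivity to one position.* Fix a collection $\mathcal E$ of replica sets. Let $\varphi(\sigma)$ be the probability that the loss system started from $\sigma$ has its replica set in $\mathcal E$ at time $\tau$. Then $(\theta-\mathcal L^\circ)\varphi=\theta\mathbf 1_{\mathcal E}$.

Let $\sigma'$ be obtained from $\sigma$ by moving the replica at $i$ back one position, or by removing it from position $K$. We claim that
$$|\varphi(\sigma')-\varphi(\sigma)|\le(w_jA+\theta)/r_i.\tag{7}$$
Couple the two systems so that this replica lives longer in one of them by an independent exponential time of rate $r_i$, with all other lifetimes and arrivals equal. The replica sets at $\tau$ agree unless an arrival, or $\tau$ itself, falls in the extra interval. This proves (7).

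*Step 4: comparison with the network.* Let $\mathcal L$ be the generator of the true chain, and put
$$\Delta_u=\sup_{|y-y'|\le\delta}|M_u(y)-M_0(y')|\le1 .$$
In state $s_u$, the transitions of $\sigma$ differ from those of the loss system in three ways.

- Insertions of $j$ have rates $b_{ij}$ instead of $b^0_{ij}$. The total difference is at most $\varepsilon w_j$.
- Updates of $j$ occur, at total rate at most $\varepsilon w_j$.
- A replica at $i$ moves back at rate $\Lambda_i$ plus the update rate of the objects behind it. This differs from $r_i$ by at most $Fv_i(\Delta_u+\varepsilon)$.

Using (7) and $r_i\ge cFv_i$,
$$\big|\mathcal L(\varphi\circ\sigma)(s_u)-(\mathcal L^\circ\varphi)(\sigma(s_u))\big|\le2\varepsilon\bar w+\frac{n_*(\bar wA+\theta)}c(\Delta_u+\varepsilon).$$
This bound does not involve $K$. For $\theta\le1$, Dynkin's formula applied to $e^{-\theta u}\varphi(\sigma(s_u))$ gives
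$$\big|\mathbb P(\eta_j(s_\tau)\in\mathcal E\mid s_0)-\varphi(\sigma(s_0))\big|\le C\int_0^\infty e^{-\theta u}\big(\mathbb E[\Delta_u\mid s_0]+\varepsilon\big)\,du .$$
The right-hand side depends on neither $\mathcal E$ nor $j$. For fixed $\theta$, its mean tends to zero by Lemmas 2(b) and 4 and dominated convergence. Together with (6), this proves the lemma. ∎

### E. Proof of Theorem 1

By Lemma 5 and a diagonal argument, we can choose $\theta_m\to0$ and $\bar w_m\to\infty$ such that $\max_{j:w_j\le\bar w_m}\mathbb Ed_j\to0$. Then $D=F^{-1}\sum_jd_j$ tends to zero in probability. For (i), it is therefore enough to show that $M\to\beta/\zeta$ uniformly along every sequence of states $s^m\in S$ with $D(s^m)\to0$.

*Passage to the limit.* By Lemma 2(a,b) and the Arzelà–Ascoli argument, every subsequence has a further subsequence along which $M$ converges uniformly to a continuous function $M_\infty\ge c$. Put $\rho=\beta/M_\infty$.

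If $w_j\to w>0$, then $\sum_iz_{ij}\delta_{x_i}$ converges weakly to $w\rho(y)\,dy$. Configurations have at most $n_*$ points, and those with a distance exactly $R$ form a null set. Hence, term by term in the number of points,
$$\Gamma_j^{s^m}\Rightarrow G_{w\rho}.\tag{8}$$

For continuous $\psi$, write $\langle\eta,\psi\rangle=\sum_{x\in\eta}\psi(x)$, and write $G[\psi]$ for its mean under a law $G$. All caches are full at time $\tau$, so $\sum_j\langle\eta_j(s_\tau),\psi\rangle=K\sum_i\psi(x_i)$. Taking conditional expectations gives
$$\Big|\frac1F\sum_j\Gamma_j^{s^m}[\psi]-\frac KF\sum_i\psi(x_i)\Big|\le2n_*\|\psi\|_\infty D(s^m).$$
By (8) and (A1)–(A3), we obtain
$$\mathbb E\,G_{W\rho}[\psi]=\beta\int\psi(y)\,dy\qquad\text{for all continuous }\psi.\tag{9}$$

*Uniqueness.* By translation invariance and (3), the constant $\zeta$ also satisfies (9) in place of $\rho$. Take $\psi=\log(\rho/\zeta)$. The density of $G_{w\rho}$ with respect to $G_{w\zeta}$ is proportional to $e^{\langle\eta,\psi\rangle}$. Therefore
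$$G_{w\rho}[\psi]-G_{w\zeta}[\psi]=\mathrm{KL}(G_{w\rho}\|G_{w\zeta})+\mathrm{KL}(G_{w\zeta}\|G_{w\rho}),$$
where KL is relative entropy. By (9), the left-hand side has mean zero at $w=W$. So $G_{w\rho}=G_{w\zeta}$ for some $w>0$. Comparing one-point configurations with the empty one gives $\rho\equiv\zeta$. Every subsequential limit of $M$ is thus $\beta/\zeta$, which proves (i). The second expression in (4) follows from $n(z)=zp(z)$.

For (ii), stationarity shows that the law of $\eta_j$ is within $\mathbb Ed_j\to0$ of the mixture $\mathbb E\,\Gamma_j^{s_0}$. The derivation of (8) used only the uniform convergence of $M$. So by (i), this mixture converges to $G_{\zeta w}$. ∎

### F. Multi-LRU-All

**Theorem 2.** *Under (A1)–(A3), $P_{hit}\to0$ for any stationary laws of multi-LRU-All.*

*Proof.* The bound $M\ge c$ holds for arbitrary inventories. Station $i$ inserts at every miss in $B(x_i)$, hence at rate at least $cF$. Its number of insertions in $[0,t]$ therefore dominates a Poisson variable of mean $cFt$.

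Since $K=o(F)$ and $N=O(F)$, a Chernoff bound shows that, with probability tending to one, all stations make at least $K$ insertions. On this event, every object stored at time $t$ was requested somewhere during $[0,t]$. Thus
$$\limsup_mP_{hit}\le\lim_m\sum_ja_j(1-e^{-w_jAt})=\mathbb E\big[W(1-e^{-WAt})\big].$$
Now let $t\downarrow0$. ∎

## V. Evaluation and Comparison

### A. Accuracy of the approximation

The CIA formula of [1] is $\sum_ja_j\mathbb E(1-e^{-a_j\mathcal NT})$. Here $\mathcal N$ is the coverage number, and $T$ solves $\sum_j(1-e^{-a_jT})=K$. In the dense regime $\mathcal N/m\to1$, and $T/K\to1$ by uniform integrability. The formula therefore converges to
$$H_{CIA}(\beta)=1-\mathbb E\big[We^{-\beta W}\big].$$

Comparison with (4) shows two opposite errors. First, CIA ignores that hits at neighbouring stations slow down eviction, so it uses $\beta$ in place of the larger $\zeta$. Second, it uses $e^{-z}$ in place of the larger void probability $p(z)$, which by (1) lies between $1/(1+z)$ and $5/(5+z)$. The popularity law decides which error dominates.

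**Corollary 1.** *Let popularity be Zipf with $\gamma\in[0,1)$. Let $\gamma_0\approx0.26$ solve $\gamma_0/(1-2\gamma_0)=\sqrt{(1-\kappa)/2}$. For all sufficiently small $\beta$, we have $H>H_{CIA}$ if $\gamma<\gamma_0$, and $H<H_{CIA}$ if $\gamma>\gamma_0$. For $\gamma>1/2$ the relative error does not vanish:*
$$\lim_{\beta\downarrow0}\frac{H(\beta)}{H_{CIA}(\beta)}=\frac{\int_0^\infty(1-p(z))z^{-1/\gamma}dz}{\int_0^\infty(1-e^{-z})z^{-1/\gamma}dz}<\Gamma(1/\gamma)<1,\tag{10}$$
*where $\Gamma$ is Euler's Gamma function.*

*Proof.* As $\beta\to0$, (1) and (3) give $\zeta\to0$. Hence $H\to0$ and $\zeta=\beta/(1-H)\sim\beta$.

*Case $\gamma<1/3$.* For $k\le3$, $\mathbb EW^k=(1-\gamma)^k/(1-k\gamma)$ is finite. By (2) and dominated convergence,
$$H=\zeta\,\mathbb EW^2-(1+\kappa/2)\zeta^2\,\mathbb EW^3+o(\zeta^2),$$
and so $\zeta=\beta+\beta^2\mathbb EW^2+o(\beta^2)$. Subtracting $H_{CIA}=\beta\,\mathbb EW^2-\frac12\beta^2\mathbb EW^3+o(\beta^2)$ gives
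$$H-H_{CIA}=\beta^2\,\mathbb EW^3\Big[\frac{1-\kappa}2-\frac{\gamma^2}{(1-2\gamma)^2}\Big]+o(\beta^2).$$

*Case $1/3\le\gamma\le1/2$.* Let $I=\mathbb E[\beta W^2/(1+\beta W)]$. From $1-p(z)\le z/(1+z)$ and $\zeta\ge\beta$ we get $H\le I\zeta/\beta=I/(1-H)$. So $H\le I+4I^2$ for small $\beta$. On the other hand, for some $c'>0$,
$$H_{CIA}-I=\mathbb E\Big[W\Big(\frac1{1+\beta W}-e^{-\beta W}\Big)\Big]\ge c'\beta^2\,\mathbb E[W^3;W\le1/\beta].$$
If $\gamma<1/2$, then $I=O(\beta)$ and the last expectation diverges. If $\gamma=1/2$, then $I=O(\beta\log(1/\beta))$ and the last expectation has order $1/\beta$. In both cases the right-hand side eventually exceeds $4I^2$.

*Case $\gamma>1/2$.* The density of $W$ is proportional to $w^{-1-1/\gamma}$ on $[1-\gamma,\infty)$. Substituting $z=\zeta w$ in $H$ and $z=\beta w$ in $H_{CIA}$ gives the limit in (10). Its denominator equals $\Gamma(2-1/\gamma)/(1/\gamma-1)$. By (1), its numerator is less than
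$$\int_0^\infty\frac{z^{1-1/\gamma}}{1+z}\,dz=\Gamma(2-1/\gamma)\,\Gamma(1/\gamma-1).\qquad∎$$

At $\gamma=0.78$, the value used in [1], $\Gamma(1/\gamma)\approx0.902$. So in the dense limit with small $\beta$, CIA overestimates the hit probability by more than 10%. This does not conflict with the good fit reported in [1], which concerns moderate coverage numbers.

### B. Comparison of policies

The approximation of [6] for a single FIFO cache holding a fraction $\beta$ of the catalogue reads
$$H_{FIFO}(\beta)=\mathbb E\frac{\xi W^2}{1+\xi W}=1-\frac\beta\xi,\qquad\text{where }\xi=\xi(\beta)\text{ solves }\ \mathbb E\frac{\xi W}{1+\xi W}=\beta.$$
The hit upper bound of [1] converges to $H_{UB}(\beta)$, the total popularity of the top fraction $\beta$ of the catalogue. For Zipf popularity it equals $\beta^{1-\gamma}$.

**Corollary 2.** *For every $\beta\in(0,1)$ and every profile $W$ as in (A3),*
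$$0<H_{FIFO}(\beta/5)\le H(\beta)<H_{FIFO}(\beta)\le H_{UB}(\beta).$$

*Proof.* Inserting the bounds (1) into (3) gives $5\,\xi(\beta/5)\le\zeta<\xi(\beta)$. This proves the two middle inequalities, and the first is clear. The last holds because $H_{UB}$ is the maximum of $\mathbb E[WX]$ over random variables $0\le X\le1$ of mean $\beta$. ∎

Thus dense multi-LRU-One makes use of a fixed share of the reachable memory, but stays strictly below the FIFO value for that memory. The proof of Theorem 1 shows the reason: the fraction of requests that cause an update vanishes, so recency plays no role in the limit.

### C. Window size and memory size

*Large windows:* The formula has a limit as $L\to\infty$. Let $P_L(z)$ be $A^{-1}$ times the logarithm of the hard-disc partition function, so that $n(z)=zP_L'(z)$ and $0\le P_L(z)\le z$. This partition function lies between those of the squares of sides $L-R$ and $L$. Hence $P_L$ converges to the pressure $P$ of the planar gas, whose existence is classical [16].

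Equation (3) says that $\log\zeta$ minimises $t\mapsto\mathbb EP_L(e^tW)-\beta t$. These functions converge pointwise. By (1), they are strongly convex on compact sets, uniformly in $L$, and $\beta\le\zeta\le\xi(\beta)$. So $\zeta$ converges to the unique minimiser of $\mathbb EP(\zeta W)-\beta\log\zeta$.

*Large memories:* Some upper bound on $\beta$ is necessary in Theorem 1. Take $2\pi/\sqrt{27}<\beta<2\pi/\sqrt3$ and $L$ large. The triangular packing shows that $n(z)>\beta$ for large $z$. So (3) still has a root, and (4) predicts a hit probability below one.

However, the hexagonal covering allows us to cover the torus with fewer than $\beta A$ discs of radius slightly below $R$. Assign to the objects, in equal proportions, the translates of this covering by a fine square grid. For large $m$, each grid square has enough slots to store all the centres that fall in it. With these inventories no miss ever occurs, so there is a stationary law with $P_{hit}=1$.

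## VI. Conclusions

Under dense disc coverage and IRM traffic, with less reachable memory than the catalogue, multi-LRU-One with closest-station updates is exactly solvable. Replicas form hard-disc gases, and the objects interact only through the scalar equation (3). This gives the limiting hit probability and the direction of the error of CIA for small $\beta$. In the same regime, multi-LRU-All achieves no hits in the limit.

The theorems give no rate of convergence. They leave open Zipf exponents $\gamma\ge1$, the stationary laws for $\beta\ge1$, and the variation in which the serving station performs the update.

## Appendix

### A. Proof of Lemma 1

For bounded measurable $g$, the law $G_z$ satisfies the Georgii–Nguyen–Zessin identity [17]
$$\mathbb E\sum_{x\in\eta}g(x,\eta\setminus\{x\})=z\,\mathbb E\int\mathbf 1\{\eta\cap B(y)=\emptyset\}\,g(y,\eta)\,dy.\tag{11}$$
Taking $g=1$ gives $n=zp$.

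Let $X$ be the number of points in a fixed disc $B(y)$, so that $\mathbb EX=n$. Among any six points of this disc, two are within distance $R$, so $X\le5$. Also $\mathbb P(X\ge2)>0$. Hence $1-p<zp\le5(1-p)$, which gives the two bounds on $n$.

Two independent uniform points of $B(y)$ are more than $R$ apart with probability $\kappa$. Iterating (11) gives $\mathbb EX(X-1)=\kappa z^2+O(z^3)$ and $\mathbb EX(X-1)(X-2)\le z^3$. By inclusion–exclusion, $1-p=n-\kappa z^2/2+O(z^3)$. Together with $n=zp$, this gives (2).

The derivative bound follows from Ginibre's inequality [18], for which we give a short proof. Let $V(\eta)$ be the area not covered by the discs $B(x)$, $x\in\eta$, and let $Y=|\eta|-zV$. Identity (11) gives $\mathbb EY=0$ and $\mathbb E[|\eta|Y]=An$. Adding a point reduces $V$ by at most 1, so (11) also gives $\mathbb E[VY]\ge-An$. Hence $\mathbb EY^2\le An(1+z)$. By Cauchy–Schwarz,
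$$Azn'(z)=\operatorname{Var}|\eta|\ge\frac{An}{1+z}\ge\frac{Az}{(1+z)^2}.\qquad∎$$

### B. Poisson stations

Let the stations form a Poisson process of intensity $m$. The weak convergence in (A1) holds in probability, by the law of large numbers.

A Voronoi cell contains the disc around its station whose radius is half the distance to the nearest other station. So $mv_i<u$ implies that $x_i$ has a neighbour within distance $2\sqrt{u/(\pi m)}$. The number of stations with such a neighbour has mean at most $4uAm$. Adding one station changes this number by at most 6, so its variance is $O(m)$ by the Poincaré inequality for Poisson processes.

Every subsequence therefore has a further subsequence along which (A1) holds almost surely. It follows that Theorems 1 and 2 hold in probability over the station positions. In particular, they hold for the hit probability averaged over these positions.
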